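# Provable Root-$n$ Inference for Logistic Regression in Proportional Dimensions with Unknown Covariate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference for a linear contrast in logistic regression when the dimension $d$ is proportional to the sample size $n$ and the parameter is not sparse. Existing theory in this regime needs Gaussian or Gaussian-like covariates. For general covariates, the best guarantee we know of requires $n\gtrsim d^{3/2}$. We give a polynomial-time estimator that is $\sqrt n$-consistent and asymptotically normal, with asymptotically exact confidence intervals, for every unknown sub-Gaussian covariate distribution and every $d\le cn$. Here $c>0$ depends only on the sub-Gaussian constant and the signal strength. For $d\ge\log n$, the estimator differs from the efficient linear approximation by $\mathcal O\big(\frac{\sqrt d}{n}\log\frac nd\big)$, so it attains the Cramér–Rao bound whenever $d=o(n)$. We prove that a remainder of order $\sqrt d/n$ is unavoidable. The estimator is an instance of Multilinear Debiasing (MD), a framework for analytic estimating equations. The framework also covers mean estimation with missing outcomes and misspecified least squares in proportional dimensions.

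## 1 Introduction

Logistic regression is the basic model for binary feedback such as clicks, pairwise preferences and treatment assignments. The learner observes $n$ covariate vectors in $\mathbb R^d$, together with labels whose log-odds are linear in an unknown parameter $\theta^*$. Decisions often depend on a single contrast $a^\top\theta^*$, such as one coefficient or the score of one action. For fixed $d$, the maximum likelihood estimator (MLE) estimates every contrast with error of order $n^{-1/2}$ and a Gaussian limit.

This guarantee deteriorates as $d$ grows. The bias of the MLE in a given direction can be of order $d/n$, which exceeds the noise once $d\gg\sqrt n$. This quadratic barrier appears in classical asymptotics (Portnoy, 1988; He and Shao, 2000) and in the warm-up cost of logistic bandits (Jun et al., 2021; Mason et al., 2022). The jackknife lowers the requirement to $n\gtrsim d^{3/2}$, up to logarithms (Lin et al., 2024).

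When $d/n$ converges to a positive constant, the MLE of a contrast can be inconsistent. Sur and Candès (2019) and Zhao et al. (2022) showed how to repair it for Gaussian covariates, where the bias is a scalar multiple of $\theta^*$. For other covariates the bias is a vector that depends on the whole covariate distribution, and this distribution cannot be learned from $\mathcal O(d)$ samples. To our knowledge, it has remained open whether $\sqrt n$-consistent inference is possible for general covariates at any positive ratio $d/n$.

We show that it is possible. We expand $\theta^*$ around a rough initial estimate as a convergent series of polynomials in the data distribution, and estimate the first $\mathcal O(\log n)$ terms without bias. The main difficulty is the variance of this estimate, because the empirical estimating equations can be exponentially large on the domain of the expansion. However, the variance depends only on second moments. We can therefore compute it with a complex Gaussian process in place of the data, and that process is uniformly small when $d\le cn$.

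The paper makes four contributions.

- We introduce MD, which applies to analytic estimating equations under a fourth-moment condition. When $d\le cn$, it has remainder $\mathcal O(\sqrt{d+\log n}/n)$ and a Gaussian limit.
- For logistic regression with unknown sub-Gaussian covariates, we obtain asymptotically exact intervals of length $\mathcal O(n^{-1/2})$ when $d\le cn$, and efficiency when $d=o(n)$.
- We prove that both ranges have the right order. Uniform $\sqrt n$-consistency requires $d=\mathcal O(n)$, and a uniformly efficient linear expansion requires $d=o(n)$.
- We extend the guarantees to missing outcomes with an arbitrary outcome model, and to misspecified least squares.

## 2 Related Work

**Proportional Asymptotics.** Sur and Candès (2019) characterized the logistic MLE for independent Gaussian covariates, and Zhao et al. (2022) allowed an arbitrary covariance. Bellec (2022) gave observable corrections for regularized estimators under Gaussian designs. Chen et al. (2024) obtained $\sqrt n$-consistent moment estimators for Gaussian designs, with extensions by universality. Universality results (Montanari and Saeed, 2022) require the relevant projections of the covariates to be approximately Gaussian. This can fail for mixtures, or for a binary feature with a large coefficient. Celentano and Wainwright (2023) studied missing outcomes with Gaussian covariates. These works reach larger ratios $d/n$ than we do, under stronger distributional assumptions.

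**Distribution-Free Guarantees.** Jun et al. (2021) proved fixed-design confidence bounds under a burn-in condition that forces $n\gtrsim d^2$. Mason et al. (2022) traced this cost to the bias of the MLE and conjectured that bias correction could reduce it to $d^{4/3}$. The closest result to ours is that of Lin et al. (2024). They handle Z-estimators, including logistic regression, when $n\gtrsim d^{3/2}$. Their general theorem needs only three derivatives, whereas ours needs analyticity. Su et al. (2023) reach the same scaling for inverse propensity weighting, and Chang et al. (2023) reach it for misspecified least squares.

**Higher-Order Debiasing.** Estimating the terms of a Taylor expansion by U-statistics is an established idea. It underlies higher-order influence functions (Robins et al., 2008; Liu et al., 2017), the estimators of Kong and Valiant (2018), and smooth functional estimation (Koltchinskii and Li, 2023). Chang and Kuchibhotla (2026) use it for functionals of a mean and treat least squares when $d\log^2n=o(n)$. Our estimator belongs to this family. The new ingredient is a variance bound for implicitly defined parameters that loses no logarithmic factor. It uses the norm identity of Bargmann (1961). Our computation follows the color-coding idea of Alon et al. (1995).

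## 3 Problem Setting

We observe i.i.d. samples $Z_1,\dots,Z_n$. In a *Z-estimation problem*, a known function $h(z,\theta)\in\mathbb R^d$ satisfies
$$\mathbb E\,h(Z,\theta^*)=0,\qquad J:=\nabla_\theta\,\mathbb E\,h(Z,\theta^*)\ \text{ is invertible}.$$
The goal is to estimate $a^\top\theta^*$ for a fixed vector $a$ and to give a confidence interval for it.

In *logistic regression*, $Z=(x,y)\in\mathbb R^d\times\{0,1\}$ and $\mathbb P(y=1\mid x)=\mu(x^\top\theta^*)$, where $\mu(s)=1/(1+e^{-s})$. The distribution of $x$ is unknown. We write $\Sigma=\mathbb E[xx^\top]$ and $\mathcal I=\mathbb E[\dot\mu(x^\top\theta^*)xx^\top]$. The efficient linear approximation of the estimation error is
$$L_n(a)=\frac1n\sum_{i=1}^n a^\top\mathcal I^{-1}x_i\big(y_i-\mu(x_i^\top\theta^*)\big).$$
Its variance $a^\top\mathcal I^{-1}a/n$ is the Cramér–Rao bound.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^d$ and for the operator norm, and $\|a\|_V^2=a^\top Va$ for real $a$. The $L^q$ norm of a random variable is $\|\cdot\|_{L^q}$. We set $[M]=\{1,\dots,M\}$, $(M)_k=M(M-1)\cdots(M-k+1)$ and
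$$\bar d=d+\log n .$$
The constants $c,C$ may change from line to line.

## 4 Multilinear Debiasing

### 4.1 General Algorithm Framework

The algorithm starts from a warm start $(\theta_0,A)$, computed on independent data, with $\theta_0\approx\theta^*$ and $A\approx J^{-1}$. The error $\theta^*-\theta_0$ is a fixed point of the Newton-type map
$$G(u)=u-A\,\mathbb E\,h(Z,\theta_0+u).$$
Iterating an empirical version of $G$ creates bias, because each sample interacts with itself. We split the data into folds and keep only those terms in which every fold appears at most once. To track these terms, fold $j$ receives a formal variable $t_j$. The variables commute and satisfy $t_j^2=0$.

> **Algorithm 1: Multilinear Debiasing (MD)**
>
> **Input:** samples $Z_1,\dots,Z_n$, estimating function $h$, warm start $(\theta_0,A)$.
>
> 1. Set $M=\lceil\log_2n\rceil$ and $N=\lfloor n/M\rfloor$. Split the first $MN$ samples into folds $I_1,\dots,I_M$ of size $N$.
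> 2. Define $F_j(u)=u-\frac1N\sum_{i\in I_j}A\,h(Z_i,\theta_0+u)$.
> 3. Set $u=0$. Repeat $M$ times: $u\leftarrow\sum_{j=1}^Mt_jF_j(u)$.
> 4. Write $u=\sum_{\emptyset\ne S\subseteq[M]}u_S\prod_{j\in S}t_j$, with $u_S\in\mathbb R^d$.
>
> **Return:** $\widehat\theta=\theta_0+\sum_{S}u_S/(M)_{|S|}$.

In Line 3, $F_j(u)$ is evaluated through its Taylor series at zero. The series terminates, because $u$ has no constant term and every product of more than $M$ variables vanishes.

### 4.2 Multilinear Debiasing for Logistic Regression (Logistic-MD)

**Estimating Function.** The logistic score has complex poles, so we replace it by an entire function. It factorizes as
$$y-\mu(s)=\omega(s)\big(ye^{-s/2}-(1-y)e^{s/2}\big),\qquad \omega(s)=\frac1{2\cosh(s/2)}=\int_0^\infty\frac{\cos(ts)}{\cosh(\pi t)}\,dt .$$
The second factor is the score of the exponential loss (Friedman et al., 2000). It has conditional mean zero at $s=x^\top\theta^*$, so changing the weight $\omega$ introduces no bias. With $b=\log(n/\bar d)$, we use
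$$\omega_b(s)=\int_0^b\frac{\cos(ts)}{\cosh(\pi t)}\,dt,\qquad h(Z,\theta)=x\,\omega_b(x^\top\theta)\big(ye^{-x^\top\theta/2}-(1-y)e^{x^\top\theta/2}\big).\tag{1}$$

**Algorithm Design.** We run Algorithm 1 on a fixed number of blocks. The confidence interval is the Student interval across blocks, as in Ibragimov and Müller (2010).

> **Algorithm 2: Logistic-MD**
>
> **Input:** samples $(x_i,y_i)_{i\le n}$, number of blocks $K\ge2$, contrast $a$, level $\alpha$.
>
> 1. Form $K$ disjoint blocks of size $\lfloor n/K\rfloor$, indexed cyclically.
> 2. For each $\ell\in[K]$, let $\theta_0$ be the MLE on the first half of block $\ell+1$. Let $\widehat{\mathcal I}$ be the average of $\dot\mu(x^\top\theta_0)xx^\top$ on its second half, and set $A=-\widehat{\mathcal I}^{-1}$. If these are undefined, set $(\theta_0,A)=(0,0)$. Run Algorithm 1 on block $\ell$ with (1) to obtain $\widehat\theta^{\ell}$.
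> 3. Let $\widehat s$ be the sample standard deviation of $a^\top\widehat\theta^1,\dots,a^\top\widehat\theta^K$.
>
> **Return:** $\widehat\theta=\frac1K\sum_\ell\widehat\theta^\ell$ and the interval $a^\top\widehat\theta\pm q\,\widehat s/\sqrt K$, where $q$ is the $1-\alpha/2$ quantile of Student's law with $K-1$ degrees of freedom.

**Remark 1 (Computational cost).** An expression in $t_1,\dots,t_M$ has $2^M\le2n$ coefficients, and a product of two expressions costs $3^M=\mathcal O(n^{1.6})$ operations. In each iteration, each sample needs $\mathcal O(d2^M)$ operations and $M$ such products. After the warm start, Algorithm 2 therefore uses $\widetilde{\mathcal O}(n^2d+n^{2.6})$ arithmetic operations and $\mathcal O(n\log n)$ evaluations of one-dimensional integrals.

## 5 Theoretical Analysis

### 5.1 Error Bound of MD

**Assumption 1 (Analyticity).** There are $R,\sigma>0$ with the following properties. For every $z$, the map $h(z,\cdot)$ extends holomorphically to $\{\theta\in\mathbb C^d:\|\theta-\theta^*\|<R\}$. For every $\theta$ in this ball and every unit $v\in\mathbb C^d$,
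$$\|v^\top J^{-1}h(Z,\theta)\|_{L^4}\le\sigma .$$

**Assumption 2 (Warm start).** With $r=R^2/(40\sigma)$, the deterministic real pair $(\theta_0,A)$ satisfies $\|\theta_0-\theta^*\|\le r/32$ and $\|AJ-I\|\le1/32$.

**Remark 2.** Assumption 1 concerns one pair $(\theta,v)$ at a time. It does not require uniform concentration of the empirical equations. Assumption 2 does not require a consistent warm start, which is generally unavailable in proportional dimensions.

**Theorem 1 (Error Bound for MD).** There are universal constants $c_0,C_0>0$ for which the following holds. Suppose that Assumptions 1 and 2 hold and that $(\sigma/R)^4\,\bar d\le c_0n$. Then the output of Algorithm 1 satisfies $\|\mathbb E\widehat\theta-\theta^*\|\le r/n$. Moreover, for every unit $a\in\mathbb R^d$,
$$\Big\|a^\top(\widehat\theta-\theta^*)+\frac1n\sum_{i=1}^na^\top J^{-1}h(Z_i,\theta^*)\Big\|_{L^2}\le C_0\,\frac{\sigma^3}{R^2}\cdot\frac{\sqrt{\bar d}}{n}.$$

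The proof is in Appendix A. When $d$ is proportional to $n$, the remainder can have the same order as the linear term. The next theorem, proved in Appendix C, shows that their sum is still asymptotically Gaussian.

**Theorem 2 (Asymptotic Normality of MD).** Consider a sequence of problems and unit contrasts that satisfy the hypotheses of Theorem 1, with $n\to\infty$. Suppose that $\sigma$, $1/R$ and $1/\operatorname{Var}(a^\top J^{-1}h(Z,\theta^*))$ stay bounded. Then there are centered functions $X_n$ of $Z_1,\dots,Z_n$, which do not depend on the warm start, such that $\operatorname{Var}X_n=\Theta(1)$ and
$$\big\|\sqrt n\,a^\top(\widehat\theta-\theta^*)-X_n\big\|_{L^2}\le \frac{C\sigma}{\sqrt n},\qquad \frac{X_n}{\sqrt{\operatorname{Var}X_n}}\Rightarrow\mathcal N(0,1).$$

### 5.2 Guarantees of Logistic-MD

**Assumption 3 (Sub-Gaussian covariates and bounded signal).** The matrix $\Sigma$ is invertible, and $\mathbb E\exp\big((v^\top x)^2/\nu^2\big)\le2$ whenever $\|v\|_\Sigma=1$. The parameter satisfies $\|\theta^*\|_\Sigma\le B$.

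This assumption allows intercepts, discrete and dependent features, and mixtures. It places no restriction on the condition number of $\Sigma$ or on the direction of $\theta^*$. Algorithm 2 does not need to know $\nu$ or $B$.

**Theorem 3 (Inference in Proportional Dimensions).** There are $c,C>0$, depending only on $(\nu,B,K)$, such that Algorithm 2 has the following properties under Assumption 3 and $\bar d\le cn$.

1. There is an event $\mathcal E$ of probability at least $1-C/n$ such that, for every $a\in\mathbb R^d$,
$$\big\|\big(a^\top(\widehat\theta-\theta^*)-L_n(a)\big)\mathbb 1_{\mathcal E}\big\|_{L^2}\le C\|a\|_{\Sigma^{-1}}\frac{\sqrt{\bar d}}{n}\log\frac n{\bar d}.$$
2. Along any sequence of such models and nonzero contrasts with $n\to\infty$, there are deterministic $s_n=\Theta(\|a\|_{\Sigma^{-1}}/\sqrt n)$ such that $a^\top(\widehat\theta-\theta^*)/s_n\Rightarrow\mathcal N(0,1)$. The returned interval has length $\mathcal O_{\mathbb P}(s_n)$, and its coverage converges to $1-\alpha$.
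3. If $d=o(n)$, one can take $s_n^2=a^\top\mathcal I^{-1}a/n$.

The proof is in Appendix D.

### 5.3 Lower Bound

**Theorem 4 (Lower Bound).** There is a universal $d_0$ such that the following holds for $d_0\le d\le n^2$ and every estimator $T$ of $\theta_1^*$. Each of the inequalities
$$\mathbb P\Big(|T-\theta_1^*|\ge\frac{\sqrt d}{12n}\Big)\ge\frac14,\qquad \mathbb P\Big(|T-\theta_1^*-L_n(e_1)|\ge\frac{\sqrt d}{12n}\Big)\ge\frac14$$
holds for some model that satisfies Assumption 3 with $\nu=B=2$ and $\Sigma\succeq I/2$.

The proof is in Appendix E.

**Remark 3.** The first inequality rules out uniform $\sqrt n$-consistency when $d/n\to\infty$. The second shows that, for $d\ge\log n$, the remainder in Theorem 3 is optimal up to the factor $\log(n/d)$. In particular, the expansion $T-\theta_1^*=L_n(e_1)+o_{\mathbb P}(n^{-1/2})$ is achievable uniformly over this class if and only if $d=o(n)$.

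## 6 Extension to Missing Outcomes and Misspecified Models

The framework applies to two further problems. In both, $x$ satisfies the covariate condition of Assumption 3.

**Missing outcomes.** Let $(x,y)$ follow the logistic model of Assumption 3, and write $p=\mu(x^\top\theta^*)$. An outcome $V\in[-1,1]$ is independent of $y$ given $x$, and we observe $(x,y,yV)$. The target is $\mathbb EV$, and no model is assumed for $V$ given $x$. Define
$$\varphi=V-\mathbb EV+\Big(\frac yp-1\Big)(V-x^\top\beta),\qquad\beta=\mathbb E[(1-p)xx^\top]^{-1}\,\mathbb E[(1-p)Vx].$$

**Misspecified least squares.** Let $y$ be any real response with $\|y\|_{L^8}\le B$, and let $\theta^*=\Sigma^{-1}\mathbb E[xy]$. The target is $a^\top\theta^*$, where $\|a\|_{\Sigma^{-1}}=1$. Define $\varphi=a^\top\Sigma^{-1}x(y-x^\top\theta^*)$.

**Theorem 5 (Guarantees for the Extensions).** In each problem there are $c,C>0$, depending only on $(\nu,B,K)$, and a polynomial-time estimator with the following properties when $\bar d\le cn$. On an event of probability at least $1-C/n$, its error equals $\frac1n\sum_i\varphi_i$ plus a remainder of $L^2$ norm at most $C\sqrt{\bar d}/n$. If $\operatorname{Var}\varphi$ is bounded away from zero, the estimator is asymptotically normal and its Student interval is asymptotically exact.

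The proof is in Appendix F.

**Remark 4.** Applying the first result to each treatment arm gives a $\sqrt n$-consistent estimator of an average treatment effect with $cn$ confounders. The corresponding sample requirement in Su et al. (2023) is $n\gtrsim d^{3/2}$.

## 7 Conclusion

We showed that $\sqrt n$-consistent inference for logistic regression in proportional dimensions needs neither Gaussian covariates nor knowledge of their distribution. We also showed that $d=o(n)$ is the exact range for a uniformly efficient linear expansion. The admissible ratio $c$ produced by our proof is small, and we have not optimized it. We leave open whether it can be raised to the threshold at which the MLE ceases to exist.

## A Proof of Error Bound of MD

All constants in Appendices A and B are universal.

### A.1 Preliminary Analysis

Let $H(\theta)=J^{-1}\mathbb E\,h(Z,\theta)$. By Assumption 1, Cauchy's formula and Fubini's theorem, $H$ is holomorphic and derivatives commute with expectations. We have $\|H\|\le\sigma$, $H(\theta^*)=0$ and $\nabla H(\theta^*)=I$. Cauchy's estimate on complex lines bounds the degree-$m$ Taylor term of $H(\theta^*+w)$ by $\sigma(\|w\|/R)^m$. Taking $m=1$ gives $\sigma\ge R$, and hence $r\le R/40$. Summing over $m\ge2$ gives
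$$\|H(\theta^*+w)-w\|\le2\sigma\|w\|^2/R^2\qquad\text{for }\|w\|\le R/2.\tag{2}$$

Let $\mathcal B$ be the space of continuous maps $F:\{u\in\mathbb C^d:\|u\|\le r\}\to\mathbb C^d$ that are holomorphic in the interior. Its norm is
$$\|F\|_{\mathcal B}=\frac1r\sup_{\|u\|\le r}\|F(u)\|.$$
Put $u^*=\theta^*-\theta_0$, so that $G(u^*)=u^*$. Define
$$\xi_i(u)=-A\big(h(Z_i,\theta_0+u)-\mathbb E\,h(Z,\theta_0+u)\big),\qquad\Xi_j=\frac1N\sum_{i\in I_j}\xi_i .$$
Then $F_j=G+\Xi_j$. For $\|u\|,\|u'\|\le r$ and $v\in\mathbb C^d$,
$$\|v^\top\xi_i(u)\|_{L^2}\le2\sigma\|v\|,\qquad\|v^\top(\xi_i(u)-\xi_i(u'))\|_{L^2}\le2\sigma\|v\|\,\frac{\|u-u'\|}r.\tag{3}$$
The first bound follows from $\|AJ\|\le2$ and holds for all $\|u\|\le2r$. The second follows from the first by Cauchy's formula and Minkowski's inequality.

A *jet coordinate* of $F\in\mathcal B$ is a partial derivative, of any order $\ge0$, of a component of $F$ at $0$ or at $u^*$. The jet coordinates of $G$ and $\xi_i$ are real. A *$k$-form* is a homogeneous polynomial $Q(F)$ of degree $k$, with real coefficients, in finitely many jet coordinates. We write $\widetilde Q$ for the symmetric $k$-linear map with $\widetilde Q(F,\dots,F)=Q(F)$. For $1\le k\le M$, set
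$$U[Q]=\frac1{(M)_k}\sum_{j_1,\dots,j_k\text{ distinct}}\widetilde Q(\Xi_{j_1},\dots,\Xi_{j_k}).$$
The $\Xi_j$ are independent and centered. Hence $\mathbb E\,U[Q]=0$, and summands with different index sets are orthogonal.

### A.2 Technical Lemmas

The following lemmas are proved in Appendix B.

**Lemma A.1 (Population Map).** We have $\|G\|_{\mathcal B}\le1/8$.

**Lemma A.2 (Fixed-Point Expansion).** Every $F$ with $\|F\|_{\mathcal B}<1/4$ has a unique fixed point $\mathbf u(F)$. It satisfies $\|\mathbf u(F)\|\le r/4$ and is holomorphic in $F$ along finite-dimensional affine subspaces. For $F\in\mathcal B$, let $T_k(F)$ be the coefficient of $t^k$ in $\mathbf u(tF)$. The components of $T_k$ are $k$-forms, and
$$\|T_k(F)\|\le\frac r4\big(4\|F\|_{\mathcal B}\big)^k.\tag{4}$$
The output of Algorithm 1 is
$$\widehat\theta=\theta_0+\sum_{k=1}^M\frac1{(M)_k}\sum_{j_1,\dots,j_k\text{ distinct}}\widetilde T_k(F_{j_1},\dots,F_{j_k}).\tag{5}$$

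**Lemma A.3 (Gaussian Surrogate).** Fix a finite set of jet coordinates. There are $f_1,\dots,f_L\in\mathcal B$, with real jet coordinates, such that the following hold for $\Gamma=\sum_l\gamma_lf_l$ and $\gamma\sim\mathcal N(0,I_L)$.

1. The selected coordinates of $\Gamma$ and of $\xi_1$ have the same covariance.
2. For all $w\in\mathbb C^L$, $\ \|\sum_lw_lf_l\|_{\mathcal B}\le2\sigma\|w\|/r$.
3. For all $q\ge1$, $\ (\mathbb E\|\Gamma\|_{\mathcal B}^q)^{1/q}\le C\sigma\sqrt{d+q}/r$.

**Lemma A.4 (Variance of a $k$-Form).** Let $1\le k\le M$, and let $Q$ be a $k$-form with $|Q(F)|\le\lambda\|F\|_{\mathcal B}^k$ for all $F\in\mathcal B$. Then
$$\|U[Q]\|_{L^2}\le\lambda\Big(\frac{C_1\sigma}{r\sqrt n}\Big)^k\,\bar d^{\,(k-1)/2}.$$

### A.3 Error Analysis

*Proof of Theorem 1.* For $\|F\|_{\mathcal B}<1/4$, split the series of Lemma A.2 as
$$a^\top\mathbf u(F)=P(F)+E(F),\qquad P=\sum_{k\le M}a^\top T_k,\qquad E=\sum_{k>M}a^\top T_k .$$
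Let $Q_k(V)$, $P_k(V)$ and $E_k(V)$ be the coefficients of $t^k$ in $a^\top\mathbf u(G+tV)$, $P(G+tV)$ and $E(G+tV)$, respectively.

We have $\mathbf u(G)=u^*$, and $I-\nabla G(u^*)=AJ$ is invertible. Implicit differentiation therefore shows that $Q_k$ is a $k$-form, with
$$Q_0=a^\top u^*,\qquad Q_1(V)=a^\top(AJ)^{-1}V(u^*).$$
Since $P_k$ is a $k$-form, so is $E_k=Q_k-P_k$.

Substitute $F_j=G+\Xi_j$ into (5) and expand by multilinearity. The term of degree $m$ in (5) becomes
$$\sum_{k=0}^m\binom mk\frac1{(M)_k}\sum_{j_1,\dots,j_k\text{ distinct}}\widetilde T_m(\Xi_{j_1},\dots,\Xi_{j_k},G,\dots,G).$$
Summing over $m$ gives $a^\top(\widehat\theta-\theta_0)=P(G)+\sum_{k=1}^MU[P_k]$. Equivalently,
$$a^\top(\widehat\theta-\theta^*)=\sum_{k=1}^MU[Q_k]-E(G)-\sum_{k=1}^MU[E_k].\tag{6}$$

By Lemma A.1 and (4), $|E(G)|\le r2^{-M}\le r/n$. All other terms in (6) are centered, which proves the bias bound.

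If $\|F-G\|_{\mathcal B}\le1/32$, then $4\|F\|_{\mathcal B}\le5/8$. Hence $|a^\top\mathbf u(F)|\le r$, and (4) gives $|E(F)|\le r(5/8)^M\le r/\sqrt n$. By Cauchy's estimate,
$$|Q_k(V)|\le r\,(32\|V\|_{\mathcal B})^k,\qquad|E_k(V)|\le\frac r{\sqrt n}(32\|V\|_{\mathcal B})^k.\tag{7}$$
Define
$$\rho=32C_1\frac\sigma r\sqrt{\frac{\bar d}n}=1280\,C_1\frac{\sigma^2}{R^2}\sqrt{\frac{\bar d}n},$$
and choose $c_0$ so that $\rho\le1/2$. Lemma A.4 and (7) give
$$\|U[Q_k]\|_{L^2}\le\frac{32C_1\sigma}{\sqrt n}\rho^{k-1},\qquad\|U[E_k]\|_{L^2}\le\frac{32C_1\sigma}{n}\rho^{k-1}.\tag{8}$$
Summing in (6), we obtain
$$\|a^\top(\widehat\theta-\theta^*)-U[Q_1]\|_{L^2}\le \frac{C\sigma\rho}{\sqrt n}+\frac{C\sigma}n .$$

Finally, $Q_1(\xi_i)=-a^\top J^{-1}h(Z_i,\theta^*)$, so $U[Q_1]$ is the average of these variables over $i\le MN$. Its $L^2$ distance from the average over $i\le n$ is at most $\sigma\big(\frac1{MN}-\frac1n\big)^{1/2}\le\sigma\sqrt{2M}/n$. Since $\sigma\ge R$ and $M\le C\bar d$, the theorem follows. ∎

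## B Proof of Technical Lemmas in MD

### B.1 Proof of Lemma A.1 (Population Map)

For $\|u\|\le r$, put $w=u-u^*$, so that $\|w\|\le33r/32\le R/2$. Then
$$G(u)=u^*+(I-AJ)w-AJ\big(H(\theta^*+w)-w\big).$$
By Assumption 2, inequality (2) and $\sigma r/R^2=1/40$,
$$\frac{\|G(u)\|}r\le\frac1{32}+\frac{33}{32^2}+\Big(\frac{33}{32}\Big)^3\frac1{20}\le\frac18.\qquad∎$$

### B.2 Proof of Lemma A.2 (Fixed-Point Expansion)

Let $\|F\|_{\mathcal B}<1/4$. Then $F$ takes values in the ball of radius $r/4$. By Cauchy's estimate, it is $1/2$-Lipschitz on the ball of radius $r/2$. Its iterates from zero thus converge to its unique fixed point, uniformly in $F$. Each iterate is holomorphic in $F$ along finite-dimensional affine subspaces, so the limit is too.

The map $t\mapsto\mathbf u(tF)$ is holomorphic and bounded by $r/4$ for $|t|<1/(4\|F\|_{\mathcal B})$. This gives (4). Comparing powers of $t$ in $u=tF(u)$ shows, by induction on $k$, that the components of $T_k$ are $k$-forms in the derivatives of $F$ at zero.

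Now regard $t_1,\dots,t_M$ as ordinary formal variables. The equation $u=\sum_jt_jF_j(u)$ has a unique power series solution without constant term, namely $\sum_kT_k(\sum_jt_jF_j)$. Each iteration in Line 3 determines one more degree of this solution. Setting $t_j^2=0$ commutes with the iteration and preserves square-free monomials. Hence, for $S=\{j_1,\dots,j_k\}$,
$$u_S=k!\,\widetilde T_k(F_{j_1},\dots,F_{j_k}).$$
This proves (5). ∎

### B.3 Proof of Lemma A.3 (Gaussian Surrogate)

Let $\phi_1,\dots,\phi_L$ be a real orthonormal basis, in $L^2$, of the span of the selected coordinates of $\xi_1$. Define $f_l(u)=\mathbb E[\phi_l\,\xi_1(u)]$. Each selected coordinate $\chi$ satisfies $\chi(f_l)=\mathbb E[\phi_l\,\chi(\xi_1)]$, and therefore
$$\chi(\xi_1)=\sum_l\phi_l\,\chi(f_l).\tag{9}$$
This proves the first claim. The second follows from Cauchy–Schwarz and (3):
$$\Big|v^\top\sum_lw_lf_l(u)\Big|=\Big|\mathbb E\Big[\Big(\sum_lw_l\phi_l\Big)v^\top\xi_1(u)\Big]\Big|\le2\sigma\|w\|\|v\|.$$

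For the third claim, consider the real Gaussian process $Y(u,v)=\operatorname{Re}v^\top\Gamma(u)$ on $\|u\|\le r$, $\|v\|\le1$. Its supremum is $r\|\Gamma\|_{\mathcal B}$. Bessel's inequality and (3) give
$$\|Y(u,v)-Y(u',v')\|_{L^2}^2\le8\sigma^2\big(\|v-v'\|^2+\|u-u'\|^2/r^2\big).$$
Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and compare $Y$ with the process $\sqrt8\,\sigma(\langle g,v\rangle+\langle g',u\rangle/r)$, where $g,g'$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality yields $\mathbb E\sup Y\le8\sigma\sqrt d$. By the second claim, $\sup Y$ is $2\sigma$-Lipschitz in $\gamma$. Gaussian concentration then gives the moment bound. ∎

### B.4 Proof of Lemma A.4 (Variance of a $k$-Form)

Apply Lemma A.3 to the coordinates that appear in $Q$. Define the real symmetric tensor $S_{l_1\dots l_k}=\widetilde Q(f_{l_1},\dots,f_{l_k})$. By (9) and independence, $\mathbb E\,\widetilde Q(\xi_1,\dots,\xi_k)^2$ equals the squared Frobenius norm $\|S\|_F^2$. Orthogonality of the summands of $U[Q]$ gives
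$$\mathbb E\,U[Q]^2=\frac{k!\,\|S\|_F^2}{(M)_kN^k}\le\Big(\frac{2e}n\Big)^kk!\,\|S\|_F^2.\tag{10}$$
Here we used $(M)_k^{1/k}\ge(M!)^{1/M}\ge M/e$ and $MN\ge n/2$.

Let $w=(\gamma+\mathrm i\gamma')/\sqrt2$ be a standard complex Gaussian vector. Put $W=\sum_lw_lf_l$ and $q(w)=Q(W)$. The monomials $w^\alpha$ are orthogonal, with $\mathbb E|w^\alpha|^2=\alpha!$. The coefficient of $w^\alpha$ in $q$ is $k!/\alpha!$ times the corresponding entry of $S$. Consequently,
$$\mathbb E|q(w)|^2=k!\,\|S\|_F^2,\qquad\mathbb E\|\nabla q(w)\|^2=k\,\mathbb E|q(w)|^2,\tag{11}$$
where $\nabla$ is the holomorphic gradient.

For nonzero $V,W\in\mathcal B$, apply Cauchy's estimate to $t\mapsto Q(W+tV)$ on the circle $|t|=\|W\|_{\mathcal B}/\|V\|_{\mathcal B}$. It bounds the derivative at zero by $\lambda2^k\|W\|_{\mathcal B}^{k-1}\|V\|_{\mathcal B}$. Together with the second claim of Lemma A.3, this gives
$$\|\nabla q(w)\|\le\lambda\,2^k\,\|W\|_{\mathcal B}^{k-1}\cdot\frac{2\sigma}r .$$
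By (11) and the third claim of Lemma A.3,
$$k!\,\|S\|_F^2\le\lambda^2(C\sigma/r)^{2k}(d+k)^{k-1}.$$
Substitute this into (10) and use $d+k\le d+M\le C\bar d$. ∎

## C Proof of Asymptotic Normality of MD

In this appendix, constants may depend on a fixed order $k$ or $k_0$, and on the bounds for $\sigma$ and $1/R$.

### C.1 Technical Lemmas

**Lemma C.1 (Fourth Moments).** The variable $\widetilde Q_k(\xi_1,\dots,\xi_k)$ does not depend on $(\theta_0,A)$, and its $L^4$ norm is at most $Cd^{(k-1)/2}$.

*Proof.* Write $h_j=J^{-1}h(Z_j,\cdot)$ and $V_j(u)=-Ah(Z_j,\theta_0+u)$. For small $t\in\mathbb C^k$, the point $\theta(t)=\theta_0+\mathbf u(G+\sum_jt_jV_j)$ is the solution near $\theta^*$ of
$$H(\theta)+\sum_{j=1}^kt_jh_j(\theta)=0.\tag{12}$$
This equation does not involve the warm start. For nonempty $S\subseteq[k]$, let $\theta_S$ be the mixed derivative of $\theta(t)$ in $(t_j)_{j\in S}$ at zero. It is a function of $(Z_j)_{j\in S}$, and $k!\,\widetilde Q_k(V_1,\dots,V_k)=a^\top\theta_{[k]}$. Differentiating (12) gives
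$$-\theta_S=\sum_{\pi\vdash S,\ |\pi|\ge2}\nabla^{|\pi|}H(\theta^*)\big[(\theta_D)_{D\in\pi}\big]+\sum_{j\in S}\ \sum_{\pi\vdash S\setminus\{j\}}\nabla^{|\pi|}h_j(\theta^*)\big[(\theta_D)_{D\in\pi}\big],\tag{13}$$
where $\pi$ ranges over set partitions. By Assumption 1 and Cauchy's formula on a polydisc, deterministic vectors satisfy
$$\|v^\top\nabla^mh_j(\theta^*)[w_1,\dots,w_m]\|_{L^4}\le C\|v\|\prod_l\|w_l\|.\tag{14}$$
The same bound holds for $H$.

We show by induction on $|S|$ that $\|v^\top\theta_S\|_{L^4}\le Cd^{(|S|-1)/2}\|v\|$ for every deterministic $v$. Summing over coordinates, this implies $(\mathbb E\|\theta_S\|^4)^{1/4}\le Cd^{|S|/2}$.

In a term of the second sum in (13), the sample $Z_j$ and the vectors $\theta_D$ are mutually independent. Condition on the $\theta_D$ and apply (14). The resulting bound is $C\|v\|\prod_Dd^{|D|/2}=C\|v\|d^{(|S|-1)/2}$. This also covers the base case $|S|=1$.

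In a term of the first sum, choose one block $D_1$. The inner product of the term with $v$ equals $w^\top\theta_{D_1}$, where $w$ is independent of $\theta_{D_1}$ and $\|w\|\le C\|v\|\prod_{D\ne D_1}\|\theta_D\|$. Conditioning on $w$ gives the same bound, which completes the induction.

Finally, $\xi_j=V_j-\mathbb EV_j$. Hence $\widetilde Q_k(\xi_1,\dots,\xi_k)$ is a signed sum of $2^k$ conditional expectations of $a^\top\theta_{[k]}/k!$. Both claims follow. ∎

**Lemma C.2 (Chatterjee, 2009, Theorem 2.2, Gaussian case).** Let $\gamma$ be a standard Gaussian vector, and let $f$ be a polynomial with $s^2=\operatorname{Var}f(\gamma)>0$. The total variation distance between $f(\gamma)$ and $\mathcal N(\mathbb Ef(\gamma),s^2)$ is at most
$$2\sqrt5\,s^{-2}\,\big(\mathbb E\|\nabla f(\gamma)\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2f(\gamma)\|^4\big)^{1/4}.$$

### C.2 Distributional Analysis

*Proof of Theorem 2.* Define
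$$X_n=\sqrt n\sum_{k=1}^MU[Q_k].\tag{15}$$
By Lemma C.1, it does not depend on the warm start. The $L^2$ approximation in the theorem follows from (6) and (8). By (8), $\operatorname{Var}X_n\le C\sigma^2$. By orthogonality, $\operatorname{Var}X_n\ge n\operatorname{Var}U[Q_1]$, which is bounded away from zero.

Let $X_n'$ be the sum (15) restricted to $k\le k_0$. By (8), $\|X_n-X_n'\|_{L^2}\le64C_1\sigma2^{-k_0}$ for all $n$. It therefore suffices to prove that $X_n'$ is asymptotically normal for each fixed $k_0$.

*Replacement by Gaussians.* We use Lindeberg's method for multilinear polynomials, as in Mossel et al. (2010). Apply Lemma A.3 to the coordinates in $Q_1,\dots,Q_{k_0}$, and let $\Gamma_i$ be independent copies of $\Gamma$.

Write $X_n'=\sum_Sg_S$. Here $S$ ranges over the sets of $k\le k_0$ samples from distinct folds, and
$$g_S=\frac{\sqrt n\,k!}{(M)_kN^k}\,\widetilde Q_k\big((\xi_i)_{i\in S}\big).$$
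Lemma C.1 and $d\le n$ give $\|g_S\|_{L^4}\le Cn^{-|S|/2}$. Replacing one argument $\xi_i$ by $\Gamma_i$ multiplies $\mathbb Eg_S^4$ by at most $3$, because the conditional variance given the other arguments is unchanged. The bound therefore holds for every mixture of original and Gaussian inputs.

By the inequalities of Burkholder and Minkowski, martingale differences satisfy $\|\sum_j\Delta_j\|_{L^4}^2\le C\sum_j\|\Delta_j\|_{L^4}^2$. For each size $k$, apply this repeatedly, grouping the sets by their largest element, then by their second largest element, and so on. This gives
$$\Big\|\sum_{S\ni i}g_S\Big\|_{L^4}^2\le C\sum_{S\ni i}\|g_S\|_{L^4}^2\le\frac Cn .$$
The polynomial $X_n'$ is affine in its $i$-th input, and the relevant coordinates of $\xi_i$ and $\Gamma_i$ have the same first two moments. For a test function $\psi$ with bounded third derivative, Taylor's theorem shows that replacing $\xi_i$ by $\Gamma_i$ changes $\mathbb E\psi(X_n')$ by at most $C\|\psi'''\|_\infty n^{-3/2}$. Replacing all inputs changes it by $\mathcal O(n^{-1/2})$ and preserves the mean and variance.

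*The Gaussian polynomial.* After the replacement, each fold average has the law of $\Gamma/\sqrt N$. Thus $X_n'$ has become a polynomial $f(\gamma)$ of a standard Gaussian vector, with one group of coordinates per fold. By (7) and polarization,
$$|\widetilde Q_k(V_1,\dots,V_k)|\le C\prod_l\|V_l\|_{\mathcal B}.$$
By Lemma A.3, each fixed $L^q$ norm of $\|\Gamma\|_{\mathcal B}/\sqrt N$ is at most $C\sqrt M$. A unit change of $\gamma$ moves each fold average by at most $C/\sqrt N$ in $\mathcal B$. Differentiating the multilinear terms once and twice therefore gives
$$\big(\mathbb E\|\nabla f\|^4\big)^{1/4}\le CM^{k_0/2},\qquad\big(\mathbb E\|\nabla^2f\|^4\big)^{1/4}\le \frac{CM^{k_0/2}}{\sqrt n} .$$
By Lemma C.2, the distance of $f(\gamma)$ from a normal law is at most $CM^{k_0}/\sqrt n$. This tends to zero because $M=\mathcal O(\log n)$. ∎

## D Proof of Guarantees of Logistic-MD

Constants now depend only on $(\nu,B,K)$.

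### D.1 Preliminary Analysis

Every step of Algorithm 2 is equivariant under invertible linear changes of the covariates. We may therefore assume $\Sigma=I$ and $\|a\|=1$. Put $\varepsilon=\sqrt{\bar d/n}$, so that $b=2\log(1/\varepsilon)$. We take $c$ small enough that $b\ge1$.

For unit $v\in\mathbb R^d$ and $\lambda\ge0$, Assumption 3 and the inequality $\lambda|s|\le s^2/\nu^2+\lambda^2\nu^2/4$ give
$$\mathbb E\,e^{\lambda|v^\top x|}\le2e^{\lambda^2\nu^2/4}.\tag{16}$$
In particular, all fixed moments of $v^\top x$ are bounded. Jensen's inequality also gives $\nu\ge1$.

### D.2 Technical Lemmas

**Lemma D.1 (Warm Start).** We have $\mathcal I\succeq I/C$. With probability at least $1-C/n$, each warm start in Algorithm 2 is well defined and satisfies $\|\theta_0-\theta^*\|+\|\widehat{\mathcal I}-\mathcal I\|\le C\varepsilon$.

*Proof.* By the Paley–Zygmund inequality, there is a constant $p_0>0$ with $\mathbb P(|v^\top x|\ge1/2)\ge4p_0$ for all unit $v$. By Chebyshev's inequality, there is a constant $T$ with $\mathbb P(|x^\top\theta|>T)\le2p_0$ for all $\|\theta\|\le B+1$. Every set
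$$\{x:\ |v^\top x|\ge1/2,\ |x^\top\theta|\le T\}$$
thus has probability at least $2p_0$. This gives $\mathcal I\succeq\frac12p_0\dot\mu(T)I$.

These sets form a class of VC dimension $\mathcal O(d)$. With probability $1-1/n$, all their empirical frequencies on a half-block are at least $2p_0-C\varepsilon\ge p_0$. The average negative log-likelihood then has Hessian at least $\frac14p_0\dot\mu(T)I$ on the unit ball around $\theta^*$. Its gradient at $\theta^*$ is an average of centered sub-Gaussian vectors, so it has norm at most $C\varepsilon$ with probability $1-1/n$. By convexity, the MLE exists, is unique and lies within $C\varepsilon$ of $\theta^*$.

Given $\theta_0$, the variables $\dot\mu(x^\top\theta_0)(v^\top x)^2$ on the second half-block are i.i.d. and sub-exponential. Bernstein's inequality and a $1/4$-net of the sphere show that $\widehat{\mathcal I}$ is within $C\varepsilon$ of its conditional mean, with probability $1-1/n$. Since $|\ddot\mu|\le1$, that mean is within $C\|\theta_0-\theta^*\|$ of $\mathcal I$. ∎

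**Lemma D.2 (Entire Score).** The function (1) satisfies $\mathbb E\,h(Z,\theta^*)=0$ and $\|J+\mathcal I\|\le C\varepsilon^2$. Assumption 1 holds with $\sigma=C$ and $R=1/(2\nu\sqrt b)$. Moreover,
$$\big\|a^\top J^{-1}h(Z,\theta^*)+a^\top\mathcal I^{-1}x\big(y-\mu(x^\top\theta^*)\big)\big\|_{L^2}\le C\varepsilon^2.\tag{17}$$

*Proof.* Write $\eta=x^\top\theta^*$. The identity $\mu(\eta)e^{-\eta/2}=\mu(-\eta)e^{\eta/2}=\omega(\eta)$ gives $\mathbb E\,h(Z,\theta^*)=0$ and
$$J=-\mathbb E[\omega_b(\eta)\omega(\eta)xx^\top],\qquad\mathcal I=\mathbb E[\omega(\eta)^2xx^\top].$$
On the real line, $|\omega_b-\omega|\le\int_b^\infty2e^{-\pi t}dt\le\varepsilon^2$. This proves the bound on $J+\mathcal I$, and Lemma D.1 then gives $\|J^{-1}\|\le C$. Together with (16), it also proves (17).

The function $h(z,\cdot)$ is entire. Let $\|\theta-\theta^*\|<R$. We use $|\cos(ts)|\le e^{t|\operatorname{Im}s|}$, Minkowski's inequality and (16) to get
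$$\|\omega_b(x^\top\theta)\|_{L^{12}}\le\int_0^b4\exp\big(-\pi t+3\nu^2R^2t^2\big)\,dt\le\int_0^\infty4e^{-(\pi-1)t}dt\le2 .$$
Since $\|\operatorname{Re}\theta\|\le B+1$, inequality (16) also bounds $\|e^{\pm x^\top\theta/2}\|_{L^{12}}$. Hölder's inequality now gives $\|v^\top J^{-1}h(Z,\theta)\|_{L^4}\le C$ for every unit $v\in\mathbb C^d$. ∎

### D.3 Error Analysis

*Proof of Theorem 3.* By Lemma D.2, both $(\sigma/R)^2$ and $1/r$ are at most $Cb$. The product $b\varepsilon$ tends to zero with $\varepsilon$. For small $c$, the sample size condition of Theorem 1 therefore holds on each block. For the same reason, the bounds of Lemmas D.1 and D.2 imply Assumption 2.

Let $\mathcal E_\ell$ be the event that the warm start of block $\ell$ satisfies the bound of Lemma D.1, and let $\mathcal E=\bigcap_\ell\mathcal E_\ell$. That warm start is independent of block $\ell$, so Theorem 1 applies conditionally on it. Let $L^\ell(a)$ be the efficient linear term computed on block $\ell$. Theorem 1 and (17) give
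$$\big\|\big(a^\top(\widehat\theta^\ell-\theta^*)-L^\ell(a)\big)\mathbb 1_{\mathcal E_\ell}\big\|_{L^2}\le\frac{Cb\varepsilon}{\sqrt n}.\tag{18}$$
The average of the $L^\ell(a)$ omits fewer than $K$ samples, so it is within $C/n$ of $L_n(a)$ in $L^2$. Averaging (18) proves the first claim. The third claim follows from the first by Lyapunov's central limit theorem.

For the second claim, let $n_0=\lfloor n/K\rfloor$, and let $X^\ell$ be the variable (15) for block $\ell$. The $X^\ell$ are i.i.d., because they do not depend on the warm starts. Their variance is $\Theta(1)$ by (8) and (17). By (6) and (8),
$$\sqrt{n_0}\,a^\top(\widehat\theta^\ell-\theta^*)-X^\ell\to0\quad\text{in probability}.$$

Every subsequence has a further subsequence along which $\varepsilon$ converges. If the limit is positive, then $1/R$ is bounded, and Theorem 2 shows that the standardized $X^\ell$ is asymptotically normal. If the limit is zero, then (8) and (17) give $\|X^\ell-\sqrt{n_0}L^\ell(a)\|_{L^2}\to0$, and Lyapunov's theorem gives the same conclusion.

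The $K$ standardized block errors therefore converge jointly to $\mathcal N(0,I_K)$. Take $s_n^2=\operatorname{Var}(X^1)/(Kn_0)$. The claims about the estimator and the Student interval follow from the continuous mapping theorem. ∎

## E Proof of the Lower Bound

We use a mixture of two nuisance effects that share a hidden direction, in the spirit of Cai and Guo (2017).

*Proof of Theorem 4.* Let $\tau^2=\sqrt{d-1}/(4n)\le1/4$ and $v\in\{\pm(d-1)^{-1/2}\}^{d-1}$. Under $P_v$, let $s$ and $x_1$ be independent uniform signs, and let $\zeta\sim\mathcal N(0,I_{d-1})$ be independent of them. Set
$$y=\frac{1+s}2,\qquad x=(x_1,x'),\qquad x'=\tau(s+x_1)v+\zeta .$$
Let $P_0$ be the same model with $\tau=0$.

*The models are admissible.* By Bayes' rule, the log-odds of $y$ given $x$ equal $2\tau v^\top x'-2\tau^2x_1$. Thus $P_v$ is a logistic model with $\theta^*=(-2\tau^2,2\tau v)$. For $w=(w_1,w')$,
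$$w^\top x=(w_1+\tau v^\top w')\,x_1+\tau(v^\top w')\,s+w'^\top\zeta .$$
This is a weighted sum of independent signs and Gaussians, so the tail condition holds with $\nu=2$. Its variance is at least $\|w\|^2/2$, so $\Sigma\succeq I/2$. Finally, $\|\theta^*\|_\Sigma^2=4\tau^4+4\tau^2\le4$.

*The models are hard to distinguish.* Let $\bar P$ be the average of $P_v^{\otimes n}$ over uniform $v$, and let $\tilde v$ be an independent copy of $v$. Integrating out the Gaussian coordinates gives
$$1+\chi^2(\bar P\,\|\,P_0^{\otimes n})=\mathbb E\exp\Big(\tau^2\,v^\top\tilde v\sum_{i=1}^n(s_i+x_{i1})^2\Big)\le\exp\Big(\frac{(4n\tau^2)^2}{2(d-1)}\Big)=e^{1/2}.$$
The total variation distance is therefore at most $\frac12\sqrt{e^{1/2}-1}\le0.41$. Hence every statistic $T'$ satisfies
$$P_0^{\otimes n}(T'<-\tau^2)+\bar P(T'\ge-\tau^2)\ge0.59.\tag{19}$$
On each of these events, $|T'-\theta_1^*|\ge\tau^2$ under the corresponding model. Taking $T'=T$ proves the first inequality.

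*The remainder.* Let $L^0=\frac2n\sum_ix_{i1}s_i$, which equals $L_n(e_1)$ under $P_0$. Under $P_v$, the summands of both $L^0$ and $L_n(e_1)$ are centered. Moreover, $\|x^\top\theta^*\|_{L^4}\le C\tau$, $\|\mathcal I-I/4\|\le C\tau$ and $\mathcal I\succeq I/C$. The two summands thus differ by at most $C\tau$ in $L^2$, and
$$\|L_n(e_1)-L^0\|_{L^2}\le \frac{C\tau}{\sqrt n}\le C\tau^2d^{-1/4}.$$
For $d\ge d_0$, this difference exceeds $\tau^2/2$ in absolute value with probability at most $0.09$. Apply (19) to $T'=T-L^0$. Under $P_0$ or under some $P_v$, we get $|T-\theta_1^*-L_n(e_1)|\ge\tau^2/2$ with probability at least $1/4$. Since $\tau^2/2\ge\sqrt d/(12n)$, the theorem follows. ∎

## F Proof of the Extensions

*Proof of Theorem 5.* We use the block structure of Algorithm 2, and again assume $\Sigma=I$. In each problem we verify Assumption 1 with $R=1$ and $\sigma=C$, and Assumption 2 with probability $1-C/n$. Theorems 1 and 2 then give the result as in Appendix D.3.

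We need one fact about averages. Let $\bar\zeta$ be the mean of $m\ge d$ i.i.d. centered vectors whose unit projections have $L^4$ norm at most $C$. Expanding the square gives
$$\mathbb E\|\bar\zeta\|^2\le\frac{Cd}m,\qquad\operatorname{Var}\|\bar\zeta\|^2\le C\Big(\frac{d^2}{m^3}+\frac d{m^2}\Big)\le\frac Cm.\tag{20}$$
For small $d/m$, Chebyshev's inequality shows that $\|\bar\zeta\|$ is below any prescribed constant with probability $1-\mathcal O(1/m)$.

*Missing outcomes.* The parameter is $(\theta,\tau)\in\mathbb R^{d+1}$, with $\tau^*=\mathbb EV$. We use the covariate balancing equations (Imai and Ratkovic, 2014):
$$h=\Big(x\big(y(1+e^{-x^\top\theta})-1\big),\ \ yV(1+e^{-x^\top\theta})-\tau\Big).$$
They have mean zero at $(\theta^*,\tau^*)$, and
$$-J=\begin{pmatrix}S&0\\ g^\top&1\end{pmatrix},\qquad S=\mathbb E[(1-p)xx^\top]\succeq\mathcal I,\qquad g=\mathbb E[(1-p)Vx].$$
Thus $\|J^{-1}\|\le C$, and the last coordinate of $-J^{-1}h$ at the true parameter is $\varphi$. The function $h$ is entire, and (16) gives Assumption 1.

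Let $\theta_0$ be the MLE on the first half-block. On the second half-block, estimate $\tau^*$, $g$ and $S$ by the averages of
$$yV(1+e^{-x^\top\theta_0}),\qquad yVe^{-x^\top\theta_0}x,\qquad\mu(-x^\top\theta_0)xx^\top .$$
By (16), their conditional means are within $C\|\theta_0-\theta^*\|$ of the targets. The first two averages concentrate by (20), and the third concentrates as in Lemma D.1. Taking $A$ to be the inverse of the resulting estimate of $J$ gives Assumption 2.

*Misspecified least squares.* Take $h=x(y-x^\top\theta)$, so that $J=-I$. Since $\|\theta^*\|\le B$, Hölder's inequality gives Assumption 1. Let $\widehat\Sigma$ and $\theta_0$ be the empirical second-moment matrix and the least-squares estimate on the warm-start block, and set $A=-\widehat\Sigma^{-1}$. As in Lemma D.1, $\|\widehat\Sigma-I\|\le C\sqrt{\bar d/n}$ with probability $1-1/n$. The vector $\widehat\Sigma(\theta_0-\theta^*)$ is the average of the centered vectors $h(Z_i,\theta^*)$. Assumption 2 therefore follows from (20). ∎
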